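\documentclass[12pt,letterpaper]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}

\newcommand{\Out}{\mathit{Out}}
\newcommand{\Yes}{\mathit{Yes}}
\newcommand{\No}{\mathit{No}}

\begin{document}

\title{\textsc{Level-$k$ Thinking and Orders of Strong Belief}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the normal form, level-$k$ thinking implies $k$-level rationalizability. We determine how much of this survives for the strong level-$k$ thinking of Schipper and Zhou (2024) in finite games in extensive form with perfect recall and no moves of nature. Say that behavior has order $m$ if some type structure makes it consistent with rationality and $(m-1)$th-order strong belief in rationality. For two players, we find the exact worst-case number of levels at which play cannot be given order $m$ for a designated player together with order $m-1$ for her opponent. If the players can make $n_1$ and $n_2$ nontrivial observations, this number grows like $m^{n_1+n_2+1}$ in $m$. It is attained with uniform first-level beliefs, even if only outcomes are considered. In every two-player game, all sufficiently high levels are consistent with rationality and common strong belief in rationality, also when they cycle. In contrast, there is a three-player game in which, with uniform first-level beliefs, no level has an outcome of order three.\newline
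\newline
\noindent \textbf{JEL-Classification: } C72, D83, D91.
\end{abstract}

\newpage

\section{Introduction}

Forward induction asks a player who is surprised by a move to keep the best explanation that the move has not refuted. The idea is older than game theory. In \emph{The Sign of the Four} (1890), Sherlock Holmes puts it to Watson as follows:

\begin{quote}
``How often have I said to you that when you have eliminated the impossible, whatever remains, however improbable, must be the truth?''
\end{quote}

In games, it became strong (or extensive-form) rationalizability (Pearce, 1984), the best rationalization principle (Battigalli, 1996), and strong belief in rationality (Battigalli and Siniscalchi, 2002). Schipper and Zhou (2024) build it into the level-$k$ model of Nagel (1995) and Stahl and Wilson (1995). At each information set, their \emph{strong level-$k$} player ascribes to her opponents the highest level below $k$ that could have led there.

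So there are two measures of the depth of forward induction reasoning, namely levels of thinking and orders of strong belief in rationality. In the normal form, the corresponding measures are tightly linked, because a level-$k$ action survives $k$ rounds of rationalizability (Schipper and Zhou, 2024, Proposition 1). Schipper and Zhou show by example that the analogous inclusion in strong rationalizability fails. Yet strong rationalizability describes forward induction only in a context where all beliefs are deemed possible. Other contexts, modeled by other type structures, allow other behavior (Battigalli and Friedenberg, 2012), and fixing first-level beliefs is a way of choosing a context. We therefore ask how many orders of strong belief strong level-$k$ thinking delivers when the analyst may choose \emph{any} type structure.

We consider finite games with perfect recall and no moves of nature. Order 1 stands for rationality. Order $m+1$ stands for order $m$ together with strong belief that the opponents have order $m$. Let $n_i$ be the number of distinct nontrivial events about the opponents' strategies that player $i$ can observe during play. It is smaller than her number of information sets.

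Our main result concerns two players, $i$ and $j$. Count the levels at which no type structure gives order $m$ to the strategies of player $i$ and order $m-1$ to those of player $j$. Over all games and all first-level beliefs, the largest possible count is exactly
\begin{equation}\label{F}
F_i(m) \;=\; \sum_{d=1}^{m-1} \binom{a+\lceil d/2\rceil}{a}\binom{b+\lfloor d/2\rfloor}{b},
\qquad (a,b)=\begin{cases}(n_i,n_j) & \text{if $m$ is even,}\\ (n_j,n_i) & \text{if $m$ is odd}\end{cases}
\end{equation}
(Propositions~\ref{upper} and~\ref{lower}). For simultaneous-move games this is $m-1$, as in the normal-form result. Each additional observation raises the degree of growth in $m$ by one, whereas the number of actions plays no role. The lower bound uses uniform first-level beliefs, holds on an open set of payoffs, and rules out the \emph{outcomes} of the \emph{first} $F_i(m)$ levels.

When only player $j$ observes anything and $m$ is odd, the bound is attained by games of size polynomial in $n_j$ and $m$ (Proposition~\ref{small}). In one of them, each player has $122$ plans of action. Order $21$ forces player 1 to take an outside option in every type structure, but she declines it at each of the first $705{,}430$ levels.

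Levels need not be nested and may cycle, which Schipper and Zhou expect to be an obstacle to epistemic analysis. As far as consistency with strong belief is concerned, the matter depends on the number of players. With two players, all sufficiently high levels are consistent with rationality and \emph{common} strong belief in rationality, whether or not they cycle (Proposition~\ref{limit}). With three players, a single nontrivial observation suffices to make the outcome of every level inconsistent with order three (Proposition~\ref{three}).

Several papers are close to this one. Brandenburger, Friedenberg, and Kneeland (2020) introduce type structures with level-$k$ types for games in normal form, and Schipper and Zhou suggest extending that analysis to their solution concept. We too index types by levels, but our question has no counterpart in the normal form, where nothing is observed. Brandenburger, Danieli, and Friedenberg (2021) characterize, for a generic class of games, the behavior consistent with a finite order of strong belief across type structures, and show that it can lie outside strong rationalizability. Our lower bounds use a necessary condition that is part of their notion of an $m$-best response sequence. Proposition~\ref{limit} uses the extensive-form best response sets of Battigalli and Friedenberg (2012). Liu (2024) bases the dynamic cognitive hierarchy solution on common strong belief in rationality by adding a level-0 payoff type with constant payoffs, for whom every strategy is rational; see also Liu and Ziegler (2025) for static games. We keep the payoffs of the game, so that a dominated move remains irrational. We know of no earlier bound, upper or lower, that relates strong levels to orders of strong belief across type structures.

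Section~\ref{model} gives the definitions and shows what can be said about strong rationalizability itself. Section~\ref{two} treats two players and Section~\ref{more} treats three. All proofs are in the appendix.

\section{Levels and Orders in the Extensive Form}\label{model}

Throughout, a \emph{game} is a finite game in extensive form with perfect recall and without moves of nature. Imperfect information and simultaneous moves are allowed. Every player moves at the root, if need be with a single action, so that she has an initial belief. Player $i$ has information sets $\mathcal{I}_i$ and strategies $S_i$. We write $Z(S')$ for the set of terminal histories induced by a set $S'$ of strategy profiles.

For $I\in\mathcal{I}_i$, let $S_{-i}(I)$ be the set of opponents' strategy profiles that reach $I$, that is, that lead to $I$ together with some strategy of player $i$. The \emph{observations} of player $i$ are the members of
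$$\mathcal{O}_i=\{S_{-i}(I): I\in\mathcal{I}_i\}.$$
One of them is the trivial observation $S_{-i}$. We let $n_i=|\mathcal{O}_i|-1$.

A \emph{belief system} $\beta_i$ assigns to each $I\in\mathcal{I}_i$ a probability measure $\beta_i(I)$ on $S_{-i}(I)$. If $I$ precedes $I'$, then $\beta_i(I')$ must be obtained from $\beta_i(I)$ by conditioning whenever this is possible. A strategy is \emph{rational} for $\beta_i$ if, at every $I\in\mathcal{I}_i$ that it reaches, its continuation maximizes expected utility under $\beta_i(I)$. Backward induction over $\mathcal{I}_i$ yields a strategy whose continuation is optimal at every information set, so rational strategies exist. The system $\beta_i$ \emph{strongly believes} $X\subseteq S_{-i}$ if $X\neq\emptyset$ and $\beta_i(I)(X)=1$ whenever $X$ meets $S_{-i}(I)$.

\begin{defin}[Strong Level-$k$ Thinking; Schipper and Zhou, 2024]
Fix a first-level belief system $\beta_i^1$ for each player $i$. For $k\geq1$, define inductively:
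\begin{itemize}
\item $\lambda_i(k,I)$ is the largest $\ell\in\{1,\dots,k-1\}$ such that $\bar L_{-i}^{\ell}=\times_{j\neq i}\bar L_j^{\ell}$ meets $S_{-i}(I)$, and it is $0$ if there is no such $\ell$.
\item $\bar B_i^k$ is the set of belief systems $\beta_i$ such that, for every $I\in\mathcal{I}_i$ and $\ell=\lambda_i(k,I)$, we have $\beta_i(I)(\bar L_{-i}^{\ell})=1$ if $\ell\geq1$, and $\beta_i(I)=\beta_i^1(I)$ if $\ell=0$.
\item $\bar L_i^k$ is the set of strategies that are rational for some member of $\bar B_i^k$.
\end{itemize}
\end{defin}

These sets are nonempty, since one may take the uniform measure on $\bar L_{-i}^{\ell}\cap S_{-i}(I)$ whenever $\ell=\lambda_i(k,I)\geq1$. First-level beliefs are \emph{uniform} if every $\beta_i^1(I)$ is uniform on $S_{-i}(I)$.

A \emph{type structure} consists of a nonempty Polish space $T_i$ for each player $i$ and, measurably for each $t_i\in T_i$, a probability measure on $S_{-i}(I)\times T_{-i}$ at every $I\in\mathcal{I}_i$. These measures satisfy the conditioning requirement above. Their marginals on $S_{-i}$ form the belief system of $t_i$. A type strongly believes an event $E\subseteq S_{-i}\times T_{-i}$ if $E\neq\emptyset$ and the type assigns probability 1 to $E$ at every $I$ such that $E$ meets $S_{-i}(I)\times T_{-i}$.\footnote{The epistemic literature usually works with conditional probability systems, for which conditioning is required whenever $S_{-i}(I')\subseteq S_{-i}(I)$. Our negative results cover these as a special case. The last part of the appendix shows that the type structures of Propositions~\ref{upper} and~\ref{limit} can be built from conditional probability systems whenever the first-level beliefs are such systems, as uniform beliefs are.}

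\begin{defin}[Orders of Strong Belief; Battigalli and Siniscalchi, 2002]
In a type structure, let $E_i^1$ be the set of pairs $(s_i,t_i)$ such that $s_i$ is rational for the belief system of $t_i$, and let
$$E_i^{m+1}=\{(s_i,t_i)\in E_i^m : t_i \text{ strongly believes } E_{-i}^m\}.$$
The strategies of \emph{order $m$} are those in the projection $Q_i^m$ of $E_i^m$ on $S_i$. A strategy is consistent with \emph{rationality and common strong belief in rationality} if it lies in the projection of $\bigcap_m E_i^m$.
\end{defin}

Taking marginals shows that every type structure has the following property.
\begin{itemize}
\item[(P)] The sets $Q_i^m$ decrease in $m$. Every strategy in $Q_i^1$ is rational for some belief system. Every strategy in $Q_i^{m+1}$ is rational for some belief system that strongly believes $Q_{-i}^m$.
\end{itemize}
Our negative results use nothing about type structures except (P).

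\subsection{Strong Level-$k$ Thinking versus Strong Rationalizability}

The set $\bar R_i^m$ of $m$-level strong rationalizable strategies consists of the strategies that are rational for some belief system that strongly believes each of $\bar R_{-i}^1,\dots,\bar R_{-i}^{m-1}$. These sets satisfy (P). So do the rounds of strong $\Delta$-rationalizability (Battigalli and Siniscalchi, 2003), for any restriction $\Delta$ on beliefs, as long as they are nonempty. Hence an outcome that we exclude at order $m$ is not $m$-level strong $\Delta$-rationalizable for any $\Delta$.

With strong rationalizability as the benchmark, the normal-form inclusion survives for two rounds.

\begin{prop}\label{ordertwo}
For any game with any number of players and any first-level beliefs, $Z(\bar L^k)\subseteq Z(\bar R^2)$ for all but at most $1+\sum_i n_i$ levels $k$.
\end{prop}

Two cannot be replaced by three. In Example 4 of Schipper and Zhou (2024), player 1 takes an outside option at every level, while $\bar R_1^3$ excludes it. To get further, we must let the type structure vary.

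\section{Games with Two Players}\label{two}

In this section, $i$ denotes one of the two players and $j$ the other.

\subsection{Strong Level-$k$ Thinking versus Finite Orders of Strong Belief}

The event $E_i^m\times E_j^{m-1}$ says that player $i$ has order $m$ and that the hypothesis about her opponent that defines this order is true. We count the levels that are inconsistent with this event.

\begin{prop}[Upper bound]\label{upper}
Consider any two-player game and any first-level beliefs. There are finite type structures $\mathcal{T}^1,\mathcal{T}^2,\dots$ such that, for each player $i$ and each $m\geq2$,
$$\bar L_i^k\subseteq Q_i^m \quad\text{and}\quad \bar L_j^k\subseteq Q_j^{m-1} \quad\text{in } \mathcal{T}^k$$
for all but at most $F_i(m)$ levels $k$, where $F_i(m)$ is given by (\ref{F}).
\end{prop}

No genericity is assumed. The proposition counts the exceptional levels and does not say that they are the lowest ones.

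The types of $\mathcal{T}^k$ are the strong level-$\ell$ thinkers with $\ell\leq k$. Such a type rationalizes a move only by means of \emph{lower} levels. Strong belief also requires her to rationalize moves that only \emph{higher} levels make. Thus an additional order is gained only after a stretch of levels that generates every observation still to come. The proof divides the levels $1,\dots,k$ into such stretches and records how many observations each of them generates. The record has the following form.

Fix $i$ and $m$. Let $\pi(d)=i$ if $m-d$ is odd, and $\pi(d)=j$ otherwise. We say that position $d$ \emph{belongs} to player $\pi(d)$. A \emph{word} is a sequence of integers $(r_1,\dots,r_d)$ of length $1\leq d\leq m-1$ such that
\begin{equation}\label{word}
0\leq r_e\leq n_{\pi(e)} \quad (1\leq e\leq d), \qquad r_e\geq r_{e+2}\quad (1\leq e\leq d-2).
\end{equation}
There are $\binom{n+c}{n}$ nonincreasing sequences of length $c$ in $\{0,\dots,n\}$. Counting odd and even positions separately, we find exactly $F_i(m)$ words. We show that distinct exceptional levels have distinct words. In the next game, every word occurs.

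\begin{ex}[The counting game]\label{counting}
\upshape Fix $n_1,n_2\geq0$, $m\geq2$, and a player $i$. Let $F=F_i(m)$. List the words as $w_1,\dots,w_F$ in dictionary order, each word coming before its extensions, and let $w_0$ be the empty sequence. For $1\leq x\leq F$ and $w_x=(r_1,\dots,r_d)$, define:
\begin{itemize}
\item the \emph{owner} of $x$, who is player $\pi(d)$;
\item the \emph{threshold} $q(x)=r_d$;
\item the \emph{parent} $p(x)$, given by $w_{p(x)}=(r_1,\dots,r_{d-1})$.
\end{itemize}
For $0\leq x\leq F$ and each player $h$, let $\sigma_h(x)$ be the last entry of $w_x$ in a position that belongs to $h$, and let $\sigma_h(x)=n_h$ if there is no such entry. Set $\sigma_h(F+1)=0$.

In the first stage, the players simultaneously and privately choose numbers $x_1,x_2\in\{0,\dots,F+1\}$. Player $h$ is \emph{called} if she owns $x_h$ and $\sigma_h(x_{-h})\geq q(x_h)$. Nobody owns $0$ or $F+1$. In the second stage, the called players simultaneously say $\Yes$ or $\No$. A called player knows only her own number $x$ and that she is called. We denote this information set by $I_x$.

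Let $M=(F+3)^2$. A player who chooses $0$ receives $-1$. Otherwise player $h$ receives the sum of two terms.
\begin{itemize}
\item The first term is $M$ if $x_h=\min\{x_{-h}+1,F+1\}$, and $0$ otherwise. It is tripled if $x_h=1$.
\item The second term is $1$ if she says $\No$. It is $F+3$ if she says $\Yes$, $x_{-h}=p(x_h)$, and either $p(x_h)=0$ or her opponent says $\Yes$. In all other cases it is $0$.
\end{itemize}
Every observation of player $h$ has the form $\{\sigma_h(x_{-h})\geq q\}$ with $0\leq q\leq n_h$, and $q=0$ gives the trivial one. So she has at most $n_h$ nontrivial observations.
\end{ex}

\begin{prop}[The upper bound is exact]\label{lower}
For all $n_1,n_2\geq0$, $m\geq2$, and $i$, the counting game with uniform first-level beliefs has the following property. Each level $k\leq F_i(m)$ has a unique outcome, and there is no type structure in which this outcome belongs to $Z(Q_i^m\times Q_j^{m-1})$. The same holds for all payoffs sufficiently close to the stated ones.
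\end{prop}

At level $k$, both players choose $k$ and the owner says $\Yes$. She does so because the highest lower level that would have called her is $p(k)$. Under strong belief, her $\Yes$ must be backed by a $\Yes$ of the parent one order lower, and this by a $\Yes$ of the grandparent. The chain arrives at the dominated number $0$ within $m-1$ steps, however large $k$ is.

If one asks instead for order $m$ for \emph{both} players, the two propositions place the worst-case number of exceptional levels between $\max\{F_1(m),F_2(m)\}$ and $F_1(m)+F_2(m)$. For fixed $n_1$ and $n_2$, we have $F_i(m)=\Theta(m^{n_1+n_2+1})$. For fixed $m$ and $n_1=n_2=n$, we have $F_i(m)=\Theta(n^{m-1})$. Table~\ref{values} lists some values.

\begin{table}[h!]
\caption{The number $F_i(m)$ when $n_1=n_2=n$}\label{values}
\centering\medskip
\begin{tabular}{||c||r|r|r|r|r|r||}\hline\hline
 & $m=2$ & $m=3$ & $m=4$ & $m=5$ & $m=6$ & $m=10$\\ \hline\hline
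$n=0$ & 1 & 2 & 3 & 4 & 5 & 9\\
$n=1$ & 2 & 6 & 12 & 21 & 33 & 124\\
$n=2$ & 3 & 12 & 30 & 66 & 126 & 916\\
$n=5$ & 6 & 42 & 168 & 609 & 1,785 & 59,605\\ \hline\hline
\end{tabular}
\end{table}

\subsection{An Exponential Gap in Small Games}

The counting game has few observations, but it has an action and an information set for every exceptional level. When only one player observes anything and $m$ is odd, a much smaller game suffices. The counter is then stored in the order in which the lower levels last used their actions.

\begin{ex}[The guessing game]\label{guessing}
\upshape Fix $n\geq0$ and $D\geq1$. Player 1 chooses either $\Out$ or a pair $(d,r)$ with \emph{depth} $d\in\{0,\dots,D\}$ and \emph{rank} $r\in\{0,\dots,n\}$. By convention, her action $\Out$ has depth $D$ and rank $0$. Simultaneously, player 2 chooses either $\Out$ or a threshold $q\in\{0,\dots,n\}$. If he chooses $q$ and the rank is at least $q$, he learns just this fact, at an information set $J_q$, and makes a guess $g\in\{0,\dots,D\}$. We write $[q,g]$ for the plan to choose $q$ and then guess $g$. Each player has $X=(n+1)(D+1)+1$ plans.

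Let $M=4(n+2)(D+1)$. Player 1 receives $1$ from $\Out$. From $(d,r)$ she receives $M$ if $d\geq1$ and player 2 follows $[r,d-1]$, and $0$ otherwise. The payoff from $(1,0)$ is doubled.

Each action of player 1 has a \emph{target}. The target of $(d,r)$ is $0$ if $d<D$, and it is $r+1$ if $d=D$ and $r<n$. The target of $(D,n)$ and of $\Out$ is $\Out$. Player 2 receives $M$ if his first move equals the target, tripled if that target is $0$, and nothing otherwise. In addition, a guess that equals the depth earns him $3$ if it is $0$, and $1$ if it is not.
\end{ex}

\begin{prop}\label{small}
In the guessing game, $Q_1^{2D+1}\subseteq\{\Out\}$ in every type structure, and $\bar R_1^{2D+1}=\{\Out\}$. With uniform first-level beliefs, $\bar L_1^k$ is a singleton for every $k$, and it equals $\{\Out\}$ if and only if
$$k>2\binom{n+D+1}{D}-2.$$
\end{prop}

Here $n_1=0$ and $n_2=n$, so that
$$F_1(2D+1)=2\sum_{d=1}^{D}\binom{n+d}{n}=2\binom{n+D+1}{D}-2.$$
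Thus the bound of Proposition~\ref{upper} is attained again, now by the behavior of player 1 alone, in a game with $n+3$ information sets and at most $X^2$ terminal histories. For $n=D$, the order $2D+1$ is linear in $n$ and the number of levels is exponential in $n$. The numbers in the Introduction are those for $n=D=10$. Table~\ref{run} shows a small case.

\begin{table}[h!]
\caption{Strong level-$k$ thinking in the guessing game with $n=1$ and $D=2$}\label{run}
\centering\medskip\footnotesize\setlength{\tabcolsep}{4pt}
\begin{tabular}{||c||c|c|c|c|c|c|c|c|c|c|c||}\hline\hline
Level & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9 & 10 & $\geq11$\\ \hline\hline
Player 1 & $(1,0)$ & $(1,0)$ & $(2,0)$ & $(2,0)$ & $(1,1)$ & $(1,1)$ & $(2,0)$ & $(2,0)$ & $(2,1)$ & $(2,1)$ & $\Out$\\
Player 2 & $[0,0]$ & $[0,1]$ & $[0,1]$ & $[1,0]$ & $[1,0]$ & $[0,1]$ & $[0,1]$ & $[1,1]$ & $[1,1]$ & $\Out$ & $\Out$\\ \hline\hline
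\end{tabular}
\end{table}

\subsection{Strong Level-$k$ Thinking versus Common Strong Belief}

With two players, the conflict between levels and orders can last long, but it ends.

\begin{prop}\label{limit}
For any two-player game and any first-level beliefs, there are a level $k_0$ and a finite type structure in which all strong level-$k$ strategies with $k\geq k_0$ are consistent with rationality and common strong belief in rationality.
\end{prop}

The reason is that a sufficiently high level has all recurring strategies of the opponent below her, and ranks them above all strategies that do not recur. So she strongly believes the set of recurring strategies.

\section{Games with Three Players}\label{more}

A strong level-$k$ player ascribes a \emph{common} level to her opponents. Strong belief in rationality also obliges her to rationalize an information set that is reached only by opponents of \emph{different} levels. If levels cycle, this difference may never disappear.

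\begin{ex}[Battle-of-the-sexes with an onlooker]\label{onlooker}
\upshape Player 1 chooses from $\{B,S,\Out\}$ and, simultaneously, player 2 chooses from $\{B,S,W\}$. If the choices are $(B,B)$ or $(S,S)$, or if player 2 chooses $W$, then player 3 says $\Yes$ or $\No$. These five histories form one information set.
\begin{itemize}
\item Player 1 receives $1$ from $\Out$, $12$ at $(B,B,\Yes)$, $2$ at $(S,S,\Yes)$, and $0$ otherwise.
\item Player 2 receives $-1$ from $W$, $1$ after $(B,B)$, $2$ after $(S,S)$, and $0$ otherwise.
\item Player 3 receives $1$ from $\No$, $2$ from $\Yes$ after $W$, and $0$ otherwise.
\end{itemize}
\end{ex}

\begin{prop}\label{three}
In Example~\ref{onlooker} with uniform first-level beliefs, the strong level-$k$ outcome is $(B,S)$ for odd $k$ and $(S,B)$ for even $k$. In every type structure, $Q_1^3\subseteq\{\Out\}$.
\end{prop}

So neither Proposition~\ref{upper} nor Proposition~\ref{limit} has an analogue for three players, even when $n_1+n_2+n_3=1$. The failure occurs at the first order not covered by Proposition~\ref{ordertwo}.

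\section{Closing Remarks}

In the normal form, a level of thinking is worth an order of belief in rationality. In the extensive form with two players, the worst-case rate of exchange is given by (\ref{F}) and depends only on how much can be observed. With three players there is no such rate. For the interpretation of data, this means that behavior may fit a very high strong level and still refute a low order of strong belief in every context. The guessing game separates the two measures through a single choice of player 1.

Our examples rely on unobserved actions. We do not know the worst case for two-player games with observed actions. Nor do we know the exact worst case in terms of information sets rather than observations when both players can be surprised. Finally, Example~\ref{onlooker} suggests studying a variant of strong level-$k$ thinking that ascribes a separate level to each opponent.

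\appendix

\section*{Proofs}

\subsection*{Proof of Proposition~\ref{ordertwo}}

Call level $k$ \emph{novel} if, for some player $i$, some observation in $\mathcal{O}_i$ meets $\bar L_{-i}^k$ but no $\bar L_{-i}^{\ell}$ with $\ell<k$. The trivial observations make only level 1 novel, and every other observation makes at most one level novel. So it suffices to consider a level $k$ that is not novel.

Let $s\in\bar L^k$ and fix a player $i$. Choose $\beta_i\in\bar B_i^k$ for which $s_i$ is rational. Call $I\in\mathcal{I}_i$ \emph{old} if $\lambda_i(k,I)\geq1$, and \emph{new} otherwise. Successors of new information sets are new. At an old information set, $\beta_i$ is concentrated on profiles that reach no new information set and that lie in $\bar R_{-i}^1$.

Let $\gamma_i(I)$ be uniform on $\bar R_{-i}^1\cap S_{-i}(I)$ if this set is nonempty, and uniform on $S_{-i}(I)$ otherwise. Let $\hat s_i$ have an optimal continuation for $\gamma_i$ at every information set. Define $(\beta_i',s_i')$ to agree with $(\beta_i,s_i)$ at old information sets and with $(\gamma_i,\hat s_i)$ at new ones. By the preceding paragraph, $\beta_i'$ is a belief system, it strongly believes $\bar R_{-i}^1$, and $s_i'$ is rational for it. Hence $s_i'\in\bar R_i^2$.

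Do this for every player. Since $k$ is not novel, all information sets on the path of $s$ are old. So $s'$ and $s$ have the same outcome. \hfill$\Box$

\subsection*{Proof of Proposition~\ref{upper}}

\noindent\emph{Step 1: The type structure.} Fix $k$. For each player $i$, let
$$T_i=\{(\ell,s_i):1\leq\ell\leq k,\ s_i\in\bar L_i^{\ell}\}.$$
We call $\ell$ the level of the type. Fix a type $t_i^*$ of level 1. For each type $t=(\ell,s_i)$, choose $\beta^t\in\bar B_i^{\ell}$ for which $s_i$ is rational. At $I\in\mathcal{I}_i$, with $\lambda=\lambda_i(\ell,I)$, the belief of $t$ is the image of $\beta^t(I)$ under the map
$$s_j\mapsto(s_j,(\lambda,s_j)) \ \text{ if } \lambda\geq1, \qquad s_j\mapsto(s_j,t_j^*) \ \text{ if } \lambda=0.$$
If $S_j(I')\subseteq S_j(I)$ and $\beta^t(I)(S_j(I'))>0$, then $\lambda_i(\ell,I')=\lambda_i(\ell,I)$, so the same map is used at $I$ and $I'$. Hence the conditioning requirement is inherited from $\beta^t$. This defines $\mathcal{T}^k$.

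For $1\leq a\leq k+1$, let $G_i(a)$ be the set of pairs in $E_i^1$ whose type has level at least $a$. Its projection on $S_i$ is $\bigcup_{\ell=a}^k\bar L_i^{\ell}$. Let $O_i[a,b]$ be the set of observations in $\mathcal{O}_i$ that meet $\bar L_j^{\ell}$ for some $\ell$ with $a\leq\ell\leq b$. It contains the trivial observation if $a\leq b$ and is empty otherwise. Define
$$c_i(a)=\min\{\ell>a: O_i[a,\ell-1]=O_i[a,k]\}\quad\text{for } a\leq k,\qquad c_i(k+1)=k+1.$$
Then $a\leq c_i(a)\leq k+1$. The function $c_i$ is nondecreasing, because for $a\leq a'\leq k$,
$$O_i[a,c_i(a')-1]=O_i[a,a'-1]\cup O_i[a',k]=O_i[a,k].$$

\medskip\noindent\emph{Step 2: For each $a$, there is $c\leq c_i(a)$ such that the types of player $i$ who strongly believe $G_j(a)$ are exactly those of level at least $c$.} If $a=k+1$, then $G_j(a)$ is empty and we take $c=k+1$. Let $a\leq k$.

Consider a type of level $\ell\geq2$. At $I$, it assigns probability 1 to $G_j(a)$ if $\lambda_i(\ell,I)\geq a$, and probability 0 otherwise. This is clear when $\lambda_i(\ell,I)\geq1$. When $\lambda_i(\ell,I)=0$, no strategy in $\bar L_j^1$ reaches $I$, so none of the pairs $(s_j,t_j^*)$ in the support lies in $E_j^1$. Hence the type strongly believes $G_j(a)$ if and only if $O_i[a,k]\subseteq O_i[a,\ell-1]$, that is, if and only if $\ell\geq c_i(a)$.

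All types of level 1 have the same beliefs, which are concentrated on the type $t_j^*$. If they do not strongly believe $G_j(a)$, take $c=c_i(a)$. If they do, then $a=1$ and $\bar L_j^1$ meets every observation in $O_i[1,k]$. In that case $c_i(a)=2$, and we take $c=1$.

\medskip\noindent\emph{Step 3: The orders in $\mathcal{T}^k$.} By Step 2 and induction on $e$, for both players $E_i^e=G_i(a_i^e)$, where
$$a_i^1=1,\qquad a_i^{e+1}\leq\max\{a_i^e,c_i(a_j^e)\}.$$
For both players, define $b_i^1=1$ and $b_i^{e+1}=c_i(b_j^e)$. Since $c_1$ and $c_2$ are nondecreasing, induction gives first $b_i^{e+1}\geq b_i^e$ and then $a_i^e\leq b_i^e$.

Now fix $i$ and $m$, and set $\tau_1=1$ and $\tau_{e+1}=c_{\pi(e)}(\tau_e)$ for $1\leq e\leq m-1$. Then $\tau_1\leq\dots\leq\tau_m$, $\tau_m=b_i^m$, and $\tau_{m-1}=b_j^{m-1}$. If $\tau_m\leq k$, we conclude that $\bar L_i^k\subseteq Q_i^m$ and $\bar L_j^k\subseteq Q_j^{m-1}$. Call $k$ \emph{exceptional} otherwise.

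\medskip\noindent\emph{Step 4: Counting.} For an exceptional $k$, there is a unique $d\in\{1,\dots,m-1\}$ with $\tau_d\leq k$ and $\tau_{d+1}=k+1$. Let
$$r_e=|O_{\pi(e)}[\tau_e,k]|-1\qquad(1\leq e\leq d).$$
Since $\pi(e+2)=\pi(e)$ and $\tau_e\leq\tau_{e+2}$, the sequence $(r_1,\dots,r_d)$ satisfies (\ref{word}).

Suppose that two exceptional levels $k<k'$ yield the same word, and mark the numbers constructed for $k'$ by primes. We show that $\tau_e=\tau_e'$ for all $e\leq d+1$. This holds for $e=1$. If it holds for some $e\leq d$, then $O_{\pi(e)}[\tau_e,k]$ is a subset of $O_{\pi(e)}[\tau_e,k']$ of the same size $r_e+1$. So the two sets are equal, and $\tau_{e+1}$ and $\tau_{e+1}'$ are defined by the same minimum. We arrive at $k+1=\tau_{d+1}=\tau_{d+1}'=k'+1$, a contradiction. Hence there are at most $F_i(m)$ exceptional levels. \hfill$\Box$

\subsection*{Proof of Proposition~\ref{lower}}

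\noindent\emph{Step 1: Which numbers reach $I_x$.} Let $w_x=(r_1,\dots,r_d)$ have owner $h$. An opponent's number $y$ reaches $I_x$ if and only if $\sigma_h(y)\geq r_d$. We note four facts.
\begin{itemize}
\item[(a)] The number $x$ reaches $I_x$, since $\sigma_h(x)=r_d$.
\item[(b)] The number $p(x)$ reaches $I_x$, since $\sigma_h(p(x))$ equals $r_{d-2}$ if $d\geq3$ and $n_h$ otherwise.
\item[(c)] No $y$ with $p(x)<y<x$ reaches $I_x$. Indeed, $w_y$ begins with $(r_1,\dots,r_{d-1},r)$ for some $r<r_d$, so $\sigma_h(y)\leq r$ by (\ref{word}).
\item[(d)] If $d\geq2$, then the other player owns $p(x)$, and $x$ reaches $I_{p(x)}$, since $\sigma_{-h}(x)=r_{d-1}=q(p(x))$.
\end{itemize}

\noindent\emph{Step 2: For $k\leq F$, every strong level-$k$ strategy chooses the number $k$, and every such strategy of the owner of $k$ says $\Yes$ at $I_k$.} We use induction on $k$.

At level 1, the opponent's number is uniformly distributed. The number 1 yields at least $3M/(F+2)$. Any other number yields at most $2M/(F+2)+F+3$, which is less. At level $k\geq2$, a player is certain at the root that the opponent chooses $k-1$. The number $k$ yields at least $M$, and any other number yields at most $F+3<M$.

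Let $h$ own $k$. By (b), (c), and the inductive hypothesis, $\lambda_h(k,I_k)=p(k)$. If $p(k)\geq1$, she is certain at $I_k$ that the opponent chooses $p(k)$ and says $\Yes$ at $I_{p(k)}$, to which he is called by (d). So $\Yes$ earns $F+3$, while $\No$ earns $1$. If $p(k)=0$, she holds her uniform first-level belief, which by (b) gives the number 0 probability at least $1/(F+2)$. So $\Yes$ earns at least $(F+3)/(F+2)>1$ in expectation. This completes the induction.

By (a), the unique outcome at level $k$ is that both players choose $k$ and the owner says $\Yes$.

\medskip\noindent\emph{Step 3: The chain of parents.} Fix a type structure. Let $w_x$ have length $d$ and owner $h$. We claim that the following two statements cannot both hold:
\begin{itemize}
\item[(i)] Some strategy in $Q_h^{d+1}$ chooses $x$ and says $\Yes$ at $I_x$.
\item[(ii)] Some strategy in $Q_{-h}^{d}$ reaches $I_x$.
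\end{itemize}
We use induction on $d$. Suppose that both hold. By (P) and (ii), $\Yes$ is optimal at $I_x$ for a belief concentrated on $Q_{-h}^d$. Since $\No$ earns 1, some strategy in $Q_{-h}^d$ must make $\Yes$ earn $F+3$. This strategy chooses $p(x)$.

If $d=1$, it chooses $0$, which is strictly dominated. This contradicts (P). If $d\geq2$, it also says $\Yes$ at $I_{p(x)}$, which is statement (i) for $p(x)$. Moreover, the strategy in (i) belongs to $Q_h^{d-1}$ and reaches $I_{p(x)}$ by (d), which is statement (ii) for $p(x)$. This contradicts the inductive hypothesis.

\medskip\noindent\emph{Step 4: Conclusion.} Suppose that a profile in $Q_i^m\times Q_j^{m-1}$ induces the outcome of a level $k\leq F$. Let $w_k$ have length $d$ and owner $h$. If $h=i$, then $d\leq m-1$. If $h=j$, then $d\leq m-2$. In both cases the profile lies in $Q_h^{d+1}\times Q_{-h}^d$, so (i) and (ii) hold for $x=k$. This is a contradiction.

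Payoffs entered the proof only through finitely many strict inequalities. These are the comparisons in Step 2, the strict domination of the number $0$, and the strict preference for $\No$ at histories at which $\Yes$ earns nothing. They persist for all nearby payoffs. \hfill$\Box$

\subsection*{Proof of Proposition~\ref{small}}

\noindent\emph{Orders.} We show by induction on $d$ that (P) implies $(d,r)\notin Q_1^{2d+1}$ for all $r$. For $d=0$, the action is strictly dominated by $\Out$.

Let $d\geq1$ and suppose that $(d,r)\in Q_1^{2d+1}$. Then $(d,r)$ is at least as good as $\Out$ against an initial belief concentrated on $Q_2^{2d}$. So some strategy in $Q_2^{2d}$ follows the plan $[r,d-1]$. The action $(d,r)$ lies in $Q_1^{2d-1}$ and reaches $J_r$. Hence the guess $d-1$ is optimal at $J_r$ for a belief concentrated on $Q_1^{2d-1}$. Every action has a depth, and so a guess can be optimal only if it is correct with positive probability. Since $d-1<D$, some pair $(d-1,r')$ belongs to $Q_1^{2d-1}$. This contradicts the inductive hypothesis.

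Thus $Q_1^{2D+1}\subseteq\{\Out\}$. The sets $\bar R_i^m$ are nonempty and satisfy (P), so $\bar R_1^{2D+1}=\{\Out\}$.

\medskip\noindent\emph{Levels.} Let $v_1,\dots,v_K$ be the nonincreasing sequences in $\{0,\dots,n\}$ of lengths $1,\dots,D$, in dictionary order. Their number is
$$K=\sum_{d=1}^D\binom{n+d}{n}=\binom{n+D+1}{D}-1.$$
If $v_t$ has length $d$ and last entry $r$, let $x_t=(d,r)$ and $y_t=[r,d-1]$. For $t>K$, let $x_t=y_t=\Out$. We need two facts.
\begin{itemize}
\item[(a)] The target of $x_t$ is the first move of $y_{t+1}$. If $d<D$, then $v_{t+1}$ is $v_t$ followed by $0$. If $d=D$ and $r<n$, then $v_{t+1}$ is obtained by replacing all entries equal to $r$, which form a final block, by one entry $r+1$. If $d=D$ and $r=n$, then $t=K$. For $t\geq K$ the target is $\Out$.
\item[(b)] Let $t<K$ and $v_{t+1}=(r_1,\dots,r_d)$. If $d\geq2$, then the last of $x_1,\dots,x_t$ with rank at least $r_d$ has depth $d-1$. If $d=1$, there is no such action. Indeed, the sequences strictly between $(r_1,\dots,r_{d-1})$ and $v_{t+1}$ begin with $(r_1,\dots,r_{d-1},r)$ for some $r<r_d$, and so they end in an entry below $r_d$. For $d=1$ these are all the earlier sequences. For $d\geq2$ we have $r_{d-1}\geq r_d$.
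\end{itemize}

Under the uniform belief, the unique optimal guess at any $J_q$ is $0$. Each depth is represented by $n+1-q$ actions reaching $J_q$, except that depth $D$ has one more when $q=0$, and a correct guess of $0$ earns three times as much as any other.

We claim that at level $k$, player 1 chooses $x_{\lceil k/2\rceil}$ and player 2 follows $y_{\lfloor k/2\rfloor+1}$.

Let $k=1$. Player 1 assigns probability $4/M$ to each plan $[q,g]$. So $x_1=(1,0)$ yields $8$, and any other action yields at most $4$. For player 2, the threshold $0$ yields at least $3M/X$. Any other first move is the target of at most two actions and yields at most $2M/X+3$, which is less because $M\geq4X$. So he follows $y_1=[0,0]$.

Let $k\geq2$. Player 1 is certain of $y_{\lfloor(k-1)/2\rfloor+1}=y_{\lceil k/2\rceil}$, to which $x_{\lceil k/2\rceil}$ is the unique best response. Now consider player 2 and let $t=\lfloor k/2\rfloor$. The levels of player 1 below $k$ run through $x_1,\dots,x_t$ in this order. At the root he is certain of $x_t$. Since $M>3$, he chooses its target, which by (a) is the first move of $y_{t+1}$. If this move is $\Out$, we are done. Otherwise let $v_{t+1}=(r_1,\dots,r_d)$. By (b), at $J_{r_d}$ he is certain of depth $d-1$ if $d\geq2$, and he holds the uniform belief if $d=1$. In both cases he guesses $d-1$, so he follows $y_{t+1}$.

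This proves the claim. Hence player 1 chooses $\Out$ if and only if $k>2K$. \hfill$\Box$

\subsection*{Proof of Proposition~\ref{limit}}

Let $X_i$ be the set of strategies that belong to $\bar L_i^k$ for infinitely many $k$. Since the game is finite, there is $k_0$ such that $\bar L_i^k\subseteq X_i$ for both players and all $k\geq k_0$. There is also $k_1>k_0$ such that $\bigcup_{\ell=k_0}^{k_1-1}\bar L_i^{\ell}=X_i$ for both players.

For each $s_i\in X_i$, choose a level $\ell\geq k_1$ and a system $\beta^{s_i}\in\bar B_i^{\ell}$ for which $s_i$ is rational. Every strategy that is rational for $\beta^{s_i}$ lies in $\bar L_i^{\ell}\subseteq X_i$. If $X_j$ meets $S_j(I)$, then $\lambda_i(\ell,I)\geq k_0$, and so $\beta^{s_i}(I)(X_j)=1$. Thus $X_1\times X_2$ is an extensive-form best response set, and we finish as in Battigalli and Friedenberg (2012).

Let $T_i=X_i$ and fix some $t_i^*\in T_i$. The belief of type $s_i$ at $I$ is the image of $\beta^{s_i}(I)$ under the map that sends $s_j$ to $(s_j,s_j)$ if $s_j\in X_j$, and to $(s_j,t_j^*)$ otherwise. Then $E_i^1$ contains all pairs $(s_i,s_i)$ with $s_i\in X_i$, and its projection is $X_i$. Hence every type strongly believes $E_j^1$. By induction, $E_i^m=E_i^1$ for all $m$ and both players. \hfill$\Box$

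\subsection*{Proof of Proposition~\ref{three}}

At level 1, player 1 expects $2$ from $B$, $1/3$ from $S$, and $1$ from $\Out$. Player 2 expects $1/3$ from $B$, $2/3$ from $S$, and $-1$ from $W$. At her information set, player 3 assigns probability $3/5$ to $W$, so $\Yes$ yields $6/5>1$. The level-1 profile is $(B,S,\Yes)$.

Suppose that each level below $k$ has the unique profile $(B,S,\Yes)$ or $(S,B,\Yes)$. None of them reaches the information set at which player 3 speaks. So at level $k$ she holds her first-level belief there and says $\Yes$. For each of players 1 and 2, the unique best response is the action of the other at level $k-1$. Hence the two profiles alternate.

Now suppose that $a\in\{B,S\}$ belongs to $Q_1^3$. By (P), it is at least as good as $\Out$ against a belief concentrated on $Q_2^2\times Q_3^2$. So $a\in Q_2^2$ and $\Yes\in Q_3^2$. The profile $(a,a)$ lies in $Q_1^1\times Q_2^1$ and reaches the information set of player 3. Hence $\Yes$ is optimal there for a belief concentrated on $Q_1^1\times Q_2^1$. But $W$ is strictly dominated and so is not in $Q_2^1$, which makes $\No$ strictly better. This is a contradiction. \hfill$\Box$

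\subsection*{Conditional Probability Systems}

Call a belief system a \emph{conditional probability system} if $\beta_i(I')$ is obtained from $\beta_i(I)$ by conditioning whenever $S_{-i}(I')\subseteq S_{-i}(I)$ and $\beta_i(I)(S_{-i}(I'))>0$. Suppose that $\beta_i^1$ is one. We show that every $s_i\in\bar L_i^k$ is rational for a conditional probability system in $\bar B_i^k$. The maps in the proofs of Propositions~\ref{upper} and~\ref{limit} preserve the stronger conditioning requirement, so this proves the assertion in the footnote of Section~\ref{model}. We use the standard device of a lexicographic list of measures (see Blume, Brandenburger, and Dekel, 1991).

Let $s_i$ be rational for $\beta_i\in\bar B_i^k$, and let $\mathcal{J}$ be the set of information sets of player $i$ that $s_i$ reaches. If $I,I'\in\mathcal{J}$ are distinct and some $s_{-i}$ reaches both, then by perfect recall both lie on the path of $(s_i,s_{-i})$. So one of them precedes the other.

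Form a list of measures in groups $\ell=k-1,\dots,1$, in this order. Group $\ell$ consists of the beliefs $\beta_i(I)$ with $I\in\mathcal{J}$ and $\lambda_i(k,I)=\ell$, predecessors first, followed by the uniform measure on $\bar L_{-i}^{\ell}$. For $I\in\mathcal{I}_i$ with $\lambda_i(k,I)\geq1$, take the first measure in the list that gives $S_{-i}(I)$ positive probability, and let $\beta_i'(I)$ be its conditional on $S_{-i}(I)$. This measure belongs to group $\lambda_i(k,I)$. If $\lambda_i(k,I)=0$, let $\beta_i'(I)=\beta_i^1(I)$. Then $\beta_i'$ is a conditional probability system in $\bar B_i^k$.

For $I\in\mathcal{J}$ with $\lambda_i(k,I)\geq1$, the measure used is $\beta_i(I')$ for some $I'\in\mathcal{J}$ that equals or precedes $I$. Hence $\beta_i'$ agrees with $\beta_i$ on $\mathcal{J}$, and $s_i$ is rational for $\beta_i'$. \hfill$\Box$

\end{document}
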